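# How Much Tighter Than a Test Set Bound Can PAC-Bayes Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Foong et al. (2021) asked whether PAC-Bayes bounds can be tighter than test set bounds on small datasets, once the prior, the posterior, the form of the bound and the data split are all optimised for a distribution over tasks. On their benchmark, the binomial tail test set bound won. We answer the question for all task distributions: *PAC-Bayes can win, but only by a universal constant factor.* For Catoni's bounds with arbitrary data-dependent priors, the supremum of this factor over all task distributions, sample sizes and confidence levels is exactly $\kappa\approx2.378$, where

$$\int_0^{1/\kappa}\frac{\mathrm dw}{1-w+w\log w}=1 .$$

As the failure probability tends to zero, the same constant is sharp for the class of *all* valid bounds that are monotone functions of the empirical risk and the KL-divergence, however they are proved. No instance of the generic PAC-Bayes theorem ever gains more than $3.04$. If arbitrary binary classifiers are allowed, the sharp limiting factor for Catoni's bounds is approximately $2.048$. We also determine the full asymptotic trade-off between the two kinds of bound, which shows that the advantage disappears outside the small data regime. Finally, these limits are specific to PAC-Bayes: another valid certificate can beat both approaches by a factor of order $N/\log N$.

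## 1 Introduction

A test set bound divides the data between learning and certification, whereas a PAC-Bayes bound can use every point for both. This is the main argument for PAC-Bayes when data are scarce. To find out what the argument is worth, Foong et al. (2021) fixed a distribution over tasks and meta-learned a separate algorithm for each kind of bound. PAC-Bayes matched the Chernoff test set bound but lost to the binomial tail bound.

One task distribution cannot settle the comparison. The test set bound might always win. There might equally be tasks on which withholding data is so harmful that PAC-Bayes wins by an arbitrarily large factor. The answer might also change with the discovery of a better PAC-Bayes inequality. We therefore ask: *over all task distributions and all PAC-Bayes bounds, how large can the advantage over a test set be?*

In Section 3 we prove upper bounds on the advantage. A PAC-Bayes bound pays for the area under a learning curve, while a test set bound pays for one point on the curve and for a smaller sample. We find the optimal way to trade one for the other. This gives the constant $\kappa$ (Theorem 1), the dependence of the advantage on the size of the bound (Theorem 2), and a smaller constant for unrestricted binary classification (Theorem 3).

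In Section 4 we construct task distributions that attain these limits (Theorem 4). We also give a two-hypothesis example in which PAC-Bayes wins at $N=30$ and $\delta=0.1$, the values used by Foong et al. Lastly, we show that no constant limits the advantage of general certificates. Together with Theorem 1, this gives a limitation of PAC-Bayes that survives both data-dependent priors and meta-learning.

## 2 Background and Related Work

Let $\mathcal H$ be a hypothesis space and $\ell(z,h)\in\{0,1\}$ a loss. A *task distribution* $\mathcal T$ is a distribution over data distributions. We draw $D\sim\mathcal T$ and then $S=(z_1,\dots,z_N)\sim D^N$; unqualified expectations are over both draws. The risk of $h$ is $R_D(h)$, and the Gibbs risk of a distribution $Q$ on $\mathcal H$ is $\overline R_D(Q)$. Learners may be designed for $\mathcal T$, but bounds must hold with probability $1-\delta$ for every $D$. We write $L=\log(1/\delta)$, let $\mathrm{kl}$ denote the binary relative entropy, and assume that all maps are measurable.

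**Test Set Bounds.** If a hypothesis makes $j$ errors on $m$ held-out points, its binomial tail bound (Langford, 2005) is

$$\overline e(m,j,\delta)=\sup\{p:\Pr(\mathrm{Bin}(m,p)\le j)\ge\delta\}.$$

It increases with $j$, starting from $1-\delta^{1/m}$. The best expected test set bound for $\mathcal T$ is

$$\mathrm{TS}=\inf\,\mathbb E\big[\overline e(m,\text{number of test errors},\delta)\big].$$

The infimum is over $m\in\{1,\dots,N\}$ and over learners that map the first $N-m$ points to $\mathcal H$. Randomising the learner or the split does not change it.

We use two facts about binomial tails. For an integer $0\le j\le m$,

$$\Pr(\mathrm{Bin}(m,p)\le j)\ge\tfrac12\ \text{ if } j\ge mp,\qquad\quad \Pr(\mathrm{Bin}(m,p)\le j)\ge\frac{e^{-m\,\mathrm{kl}(j/m,\,p)}}{2(j+1)}. \tag{1}$$

The first holds because $j$ is a median of $\mathrm{Bin}(m,j/m)$ (Kaas & Buhrman, 1980). Since $j$ is also a mode, it has mass at least $1/(2(j+1))$. Changing the parameter to $p$ multiplies this mass by $e^{-m\,\mathrm{kl}(j/m,p)}$, which gives the second. The first fact implies $\overline e(m,j,\delta)\ge j/m$ for $\delta\le1/2$.

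**PAC-Bayes Bounds.** A *PAC-Bayes learner* fixes the size $M\in\{1,\dots,N\}$ of its risk set. It chooses a prior $P$ using the first $N-M$ points (Ambroladze et al., 2007) and a posterior $Q$ using all $N$ points. Let $q$ be the empirical Gibbs risk of $Q$ on the last $M$ points, and let $K=\mathrm{KL}(Q\|P)$. For $\beta>0$ and $\lambda=1-e^{-\beta}$, the bound of Catoni (2007) is

$$\overline p_\beta=\min\{1,c_\beta\},\qquad c_\beta=\frac1\lambda\Big[1-\exp\Big(-\beta q-\frac{K+L}{M}\Big)\Big].$$

The generic PAC-Bayes theorem (Germain et al., 2009; Bégin et al., 2016) gives a bound $\overline p_\Delta$ for every convex function $\Delta$. Foong et al. (2021, Theorem 4 and Remark 2) show that

$$\overline p_\Delta\ \ge\ \inf_{\beta>0}\overline p_\beta\ =\ \underline p:=\sup\Big\{p:\mathrm{kl}(q,p)\le\frac{K+L}{M}\Big\}. \tag{2}$$

They call $\underline p$ the *conjectured PAC-Bayes-kl bound*. None of our results depends on whether it is valid.

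We also want to cover bounds that lie outside the generic theorem. Given $M$ and $\delta$, call a function $b(q,K)\ge0$ *valid* if, for every binary classification problem and every prior, $\overline R_D(Q)\le b(q,K)$ holds simultaneously for all $Q$ with probability at least $1-\delta$. Let $\mathcal B$ consist of all valid functions that are nondecreasing in both arguments, together with all functions $b\ge\underline p$. We set every bound to $1$ when $K=\infty$. The class $\mathcal B$ contains every $\overline p_\Delta$. It also contains any monotone bound in $(q,K)$ that relaxes to the binomial tail, as sought in Open Problem 2 of Foong et al.

**Which Kind of Bound Is Tighter?** Previous comparisons have mostly been numerical (Langford, 2005; Dziugaite et al., 2021; Pérez-Ortiz et al., 2021; Foong et al., 2021; Lamb et al., 2026). Optimality results such as (2) and those of Hellström and Guedj (2024) compare PAC-Bayes bounds with one another. Livni and Moran (2020) prove a limitation for priors chosen without the data.

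Our starting point is classical. The partition function of a Gibbs posterior factorises into sequential prediction losses (Vovk, 1990; Littlestone & Warmuth, 1994), and information gain controls Bayesian learning curves (Haussler, Kearns & Schapire, 1994). Sequential losses give risk bounds through progressive validation (Blum et al., 1999; Zhang, 2005), and regret bounds give PAC-Bayes bounds (Lugosi & Neu, 2023). These tools already suggest a comparison up to some constant. To our knowledge, the sharp constants, the optimal split, the matching tasks and the extension to all of $\mathcal B$ are new.

## 3 Characterising the Largest Advantage of PAC-Bayes

All our constants come from the functions

$$g(w)=1-w+w\log w,\qquad G(u)=\int_0^u\frac{\mathrm dw}{g(w)}.$$

On $[0,1)$, $g$ decreases from $1$ to $0$ and $G$ increases from $0$ to $\infty$. For $\theta>0$, define $u_\theta$ by $G(u_\theta)=1/\theta$, and put $\kappa(\theta)=1/(\theta u_\theta)$. Numerical integration gives the following values.

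| $\theta$ | $1-1/e$ | $1$ | $2\log2$ |
|---|---|---|---|
| $u_\theta$ | $0.5210$ | $0.4205$ | $0.3522$ |
| $\kappa(\theta)$ | $3.036$ | $2.378$ | $2.048$ |

We abbreviate $\kappa=\kappa(1)$ and $\kappa_2=\kappa(2\log2)$.

**Theorem 1.** *The following hold for every $\mathcal H$, $\ell$, $\mathcal T$ and $N$, and for every PAC-Bayes learner.*

*(a) For all $\delta\in(0,1)$ and $\beta>0$, we have $\mathrm{TS}\le\kappa\,\mathbb E[\overline p_\beta]$.*

*(b) For all $\delta\in(0,1)$ and all $\Delta$, we have $\mathrm{TS}\le3.04\,\mathbb E[\underline p]\le3.04\,\mathbb E[\overline p_\Delta]$.*

*(c) For every $\varepsilon>0$ there is a $\delta_0>0$, depending only on $\varepsilon$, such that $\mathrm{TS}\le(\kappa+\varepsilon)\,\mathbb E[b(q,K)]$ for all $\delta\le\delta_0$ and all $b\in\mathcal B$.*

*Neither (a) nor (c) remains true if $\kappa$ is replaced by a smaller number.*

**Remark 1.** The test set learner in (a) needs no knowledge of $\mathcal T$. It draws the split from a distribution that depends only on $M$, fits the Gibbs posterior with the same $P$ and $\beta$ to the training part, and tests one hypothesis drawn from it. The inequality then holds for each $D$ separately.

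The next result shows when an advantage is possible.

**Theorem 2.** *In the same setting, let $p=\mathbb E[\overline p_\beta]$. Then*

$$\mathrm{TS}\le\inf_{0<u<1}\frac1u\Big[p+\big(G(u)-1+p\big)\frac LM\Big]\qquad\text{and}\qquad\sqrt{\mathrm{TS}}\le\sqrt p+\sqrt{\frac{2L}{M}}. \tag{3}$$

*Moreover, for every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $\delta<1/2$ and $b\in\mathcal B$,*

$$\mathrm{TS}\le(1+\varepsilon)\,\mathbb E[b(q,K)]+C_\varepsilon L/M. \tag{4}$$

By (4), PAC-Bayes can win by a fixed factor greater than one only if its bound is $O(L/M)$. This gives a precise meaning to the small data regime. When $p$ is small and both bounds are measured in units of $L/M$, the first inequality in (3) says that $(p,\mathrm{TS})$ lies below the curve

$$\Big(1+\frac{u}{g(u)}-G(u),\ \frac1{g(u)}\Big),\qquad 0<u<1. \tag{5}$$

Theorem 4 shows that every point of this curve is attained asymptotically. Some values are as follows.

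| PAC-Bayes bound, in units of $L/M$ | $1$ | $1.12$ | $1.95$ | $5.14$ | $31$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Largest ratio $\mathrm{TS}/p$ | $1$ | $1.87$ | $2.38$ | $2.08$ | $1.48$ | $\to1$ |

In binary classification, a test set learner can do better if it is allowed to combine hypotheses by voting.

**Theorem 3.** *Let $\mathcal H$ be the set of all binary classifiers, with the zero-one loss. For every $\mathcal T$, $N$, $\delta$, $\beta$ and every PAC-Bayes learner,*

$$\mathrm{TS}\le\kappa_2\big(1+4/\sqrt M\big)\,\mathbb E[\overline p_\beta].$$

*The supremum of $\mathrm{TS}/\mathbb E[\overline p_\beta]$ over all such problems and learners tends to $\kappa_2$ as $\delta\to0$.*

The upper bounds in Theorem 3 are proved in Appendix B, and all sharpness claims are proved in Section 4. The rest of this section proves the upper bounds in Theorems 1 and 2.

For $w\in(0,1)$, Markov's inequality gives $\Pr(\mathrm{Bin}(m,p)\le j)\le w^{-j}(1-(1-w)p)^m$. Hence

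$$\overline e(m,j,\delta)\le\tau_m(j/m),\qquad\text{where}\quad\tau_m(\rho)=\inf_{0<w<1}\frac{1-w^\rho\delta^{1/m}}{1-w}.$$

The function $\tau_m$ is an infimum of concave functions, so it is concave. A learner that uses the first $N-m$ points and has expected risk $r_m$ therefore gives

$$\mathrm{TS}\le\tau_m(r_m). \tag{6}$$

The main step is to average (6) over $m$ so that only the area under the learning curve remains. A bar will denote an average over $m=1,\dots,M$.

**Lemma 1 (Optimal split).** *For each $u\in(0,1)$ there is a distribution $\nu_u$ on $\{1,\dots,M\}$, depending only on $u$ and $M$, with the following property. For all $\rho_1,\dots,\rho_M\in[0,1]$ and $0<\theta\le(1-u)/u$,*

$$\sum_{m=1}^M\nu_u(m)\,\tau_m(\rho_m)\le\frac1{\theta u}\Big[1-\exp\Big(-\theta\bar\rho-\theta G(u)\frac LM\Big)\Big].$$

*Proof.* Put $x=g(u)$. The derivative of $w/g(w)$ is $(1-w)/g(w)^2$, so

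$$f(w)=\frac xu\,\frac{1-w}{g(w)^2}$$

is a probability density on $(0,u)$. On this interval $s(w)=x/g(w)$ increases from $x$ to $1$, with $s'(w)=x\log(1/w)/g(w)^2$. Let $\nu_u$ be the law of $m(w)=\lceil Ms(w)\rceil$ when $w\sim f$.

Using the same $w$ in the definition of $\tau_{m(w)}$ gives

$$\tau_{m(w)}(\rho_{m(w)})\le\frac{1-e^{-y(w)}}{1-w},\qquad y(w)=\rho_{m(w)}\log\frac1w+\frac{L}{Ms(w)}.$$

The sum in the lemma is therefore at most $\frac1{\theta u}\int(1-e^{-y})\,\mathrm d\mu$, where

$$\mu(\mathrm dw)=\frac{\theta u f(w)}{1-w}\,\mathrm dw=\frac{\theta x}{g(w)^2}\,\mathrm dw.$$

The total mass of $\mu$ is at most $\theta u/(1-u)\le1$. Placing the remaining mass at $y=0$ and applying Jensen's inequality gives $\int(1-e^{-y})\,\mathrm d\mu\le1-\exp(-\int y\,\mathrm d\mu)$. Finally,

$$\int y\,\mathrm d\mu=\theta\int_x^1\rho_{\lceil Ms\rceil}\,\mathrm ds+\theta\frac LM\int_0^u\frac{\mathrm dw}{g(w)}\le\theta\bar\rho+\theta G(u)\frac LM.\qquad\square$$

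*Proof of the upper bounds in Theorems 1 and 2.* We first extract a learning curve from the PAC-Bayes bound, and then apply Lemma 1 to it.

**The learning curve.** For $m=M,\dots,1$, define the Gibbs posterior $Q_m$ and its loss on the next point by

$$\frac{\mathrm dQ_m}{\mathrm dP}(h)\propto\exp\Big(-\beta\sum_{i=N-M+1}^{N-m}\ell(z_i,h)\Big),\qquad\ell_m=\mathbb E_{h\sim Q_m}\ell(z_{N-m+1},h).$$

The distribution $Q_m$ depends only on the first $N-m$ points. A hypothesis drawn from it has expected risk $r_m=\mathbb E\ell_m$. The change of measure inequality and the identity $e^{-\beta\ell}=1-\lambda\ell$ give

$$e^{-\beta Mq-K}\le Z_\beta:=\mathbb E_{h\sim P}\exp\Big(-\beta\sum_{i=N-M+1}^N\ell(z_i,h)\Big)=\prod_{m=1}^M(1-\lambda\ell_m). \tag{7}$$

By the AM–GM inequality,

$$\exp\Big(-\beta q-\frac{K+L}M\Big)\le\delta^{1/M}(1-\lambda\bar\ell). \tag{8}$$

Thus $c_\beta\ge(1-\delta^{1/M})/\lambda+\delta^{1/M}\bar\ell\ge1-\delta^{1/M}(1-\bar\ell)$. The last expression is at most $1$, so it also bounds $\overline p_\beta$ from below. Taking expectations,

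$$\mathbb E[\overline p_\beta]\ge1-\delta^{1/M}(1-\bar r)\ge1-e^{-\bar r-L/M}. \tag{9}$$

**Part (a).** Combine (6), (9) and Lemma 1 with $\theta=1$ and $u=u_1$. The lemma applies because $u_1<1/2$.

**Part (b).** Put $\alpha=(K+L)/M$. We claim that $c_\beta\ge1-e^{-q-\alpha}$ for every $\beta$. This is immediate for $\beta\ge1$. For $\beta\le1$, concavity gives $c_\beta\ge(1-e^{-\beta(q+\alpha)})/\beta\ge1-e^{-q-\alpha}$. By (2), it follows that $\underline p\ge1-e^{-q-\alpha}$.

Now use (8) with $\beta=1$, and write $\theta=1-1/e$. This gives $\mathbb E[\underline p]\ge1-e^{-\theta\bar r-L/M}$. Since $\theta<(1-u_\theta)/u_\theta$, Lemma 1 and (6) yield $\mathrm{TS}\le\kappa(\theta)\,\mathbb E[\underline p]$.

**Part (c).** Lemma 3 (Appendix A) shows that every $b\in\mathcal B$ satisfies $b\ge1-\delta^{1/M}$. For $\delta<1/2$ and each $\eta\in(0,1/3)$, it also provides test set learners whose expected risks satisfy

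$$\mathbb E[b]\ge(1-3\eta)\big[1-\delta^{1/M}(1-\bar r)\big]-C_\eta/M. \tag{10}$$

As in part (a), we obtain $\mathrm{TS}\le\kappa(\mathbb E[b]+C_\eta/M)/(1-3\eta)$. If $M\ge L$, then $\mathbb E[b]\ge L/(2M)$, and so

$$\mathrm{TS}\le\kappa\,\frac{1+2C_\eta/L}{1-3\eta}\,\mathbb E[b].$$

Choose $\eta$ small and then $L$ large. If $M<L$, then $\kappa\,\mathbb E[b]\ge\kappa(1-1/e)>1\ge\mathrm{TS}$.

**Theorem 2.** Letting $\theta\to0$ in Lemma 1 gives

$$\mathrm{TS}\le\frac1u\Big(\bar r+G(u)\frac LM\Big)\qquad\text{for all }u\in(0,1). \tag{11}$$

By (9), $1-\bar r\ge(1-p)e^{L/M}$, so $\bar r\le p-(1-p)L/M$. This proves the first inequality in (3). Since $g(w)\ge(1-w)^2/2$, we have $G(u)\le2u/(1-u)$. Hence $\mathrm{TS}\le p/u+2L/(M(1-u))$, and minimising over $u$ proves the second. For (4), note that the bracket in (10) is at least $\bar r$, and use (11) with $u$ close to $1$ and $\eta$ small. $\square$

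**Remark 2.** The upper bounds in Theorems 1 and 2 also hold for losses in $[0,1]$, with the Chernoff test set bound in place of $\overline e$. That bound equals $\tau_m$ evaluated at the test loss, and the last equality in (7) becomes an inequality in the required direction.

## 4 Task Distributions That Attain the Limits

**A Small Example.** Take $N=30$ and $\delta=0.1$. There are two inputs. The first has probability $3/4$ and label $0$. The second has probability $1/4$ and a label that is fixed within each task by a fair coin.

Give the two possible labellings equal prior mass, and let $Q$ be a point mass on one that fits the data. As $\beta\to\infty$, Catoni's bound tends to $1-20^{-1/30}<0.0951$.

A test set learner with $n$ training points misses the second input with probability $(3/4)^n$, and it then has risk at least $1/4$ with probability at least $1/2$. Put $a_n=1-10^{-1/(30-n)}$. Since $\overline e$ is at least $a_n$ and at least the test error rate,

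$$\mathrm{TS}\ge\min_{0\le n\le29}\Big[a_n+\tfrac12\big(\tfrac34\big)^n\big(\tfrac14-a_n\big)_+\Big]>0.105.$$

So PAC-Bayes can beat the binomial tail bound, for every split and every learner, at the parameters of Foong et al.

**Prescribing the Learning Curve.** To reach $\kappa$, we need tasks on which (9) is tight and every useful split is equally bad. We build them from independent blocks, each of which cannot be learned before a prescribed time. The following lemma is proved in Appendix C.

**Lemma 2.** *Fix $\theta\in\{1,2\log2\}$, times $t_1,\dots,t_J\in(0,1)$ and $\eta>0$. For large $A$ and $N=\lceil A^2\rceil$, there are a distribution over binary classification tasks and a finite set $\mathcal H_0\subseteq\mathcal H$ with the following properties as $A\to\infty$.*

*(i) Every task has a hypothesis of zero risk in $\mathcal H_0$, and $\log|\mathcal H_0|\le\theta A\sum_j(t_j+\eta)+O(1)$.*

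*(ii) With probability $1-o(1)$, a hypothesis in $\mathcal H$ learned from $n$ points has risk at least $(1-o(1))\frac AN\,\#\{j:n\le t_jN\}$. This holds uniformly over $n$ and over learners.*

*For $\theta=1$ we have $\mathcal H=\mathcal H_0$. For $\theta=2\log2$, $\mathcal H$ is the set of all binary classifiers.*

**Theorem 4.** *Fix $\theta\in\{1,2\log2\}$, $u\in(0,1)$ and $\varepsilon>0$. For all sufficiently small $\delta$, there are a sample size $N$ of order $L^2$, a distribution over binary classification tasks, a PAC-Bayes learner with $M=N$, and a $\beta>0$ such that*

$$\frac NL\,\mathbb E[\overline p_\beta]\le1+\theta\Big(\frac u{g(u)}-G(u)\Big)+\varepsilon,\qquad\frac NL\,\mathrm{TS}\ge\frac1{g(u)}-\varepsilon.$$

*If $\theta=2\log2$, the test set learner may output any binary classifier.*

For $\theta=1$, these values trace the curve (5). For $u=u_\theta$, their ratio tends to $\kappa(\theta)$ as $\varepsilon\to0$. This proves the sharpness claims in Theorems 1 and 3.

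*Proof.* Put $x=g(u)$ and $v=L/x$. Fix a large $J$ and a small $\eta$, and let $w_j=ju/J$. Apply Lemma 2 with

$$A=\frac{uv}J,\qquad t_j=1-\frac{x}{g(w_{j-1})}.$$

All $o(\cdot)$ terms refer to $\delta\to0$.

**The PAC-Bayes bound.** Let $P$ be uniform on $\mathcal H_0$, and let $Q$ be $P$ conditioned on making no errors on $S$. Then $q=0$ and $K\le\log|\mathcal H_0|$, so

$$\lambda N\,\overline p_\beta\le L+\theta v\,\frac uJ\sum_{j=1}^J(t_j+\eta)+O(1).$$

The Riemann sum $\frac uJ\sum_jt_j$ tends to $u-xG(u)$ as $J\to\infty$. This gives the first inequality when $J$ and $\beta$ are large and $\eta$ is small.

**The test set bound.** Consider any learner and any test size $m=sN$. Let $k$ be the number of indices $j$ with $1-s\le t_j$, that is, with $s\,g(w_{j-1})\ge x$. These indices are $1,\dots,k$. We have

$$s\,g(w_k)\le x. \tag{12}$$

For $k<J$ this holds because the index $k+1$ is not counted, and for $k=J$ it holds because $g(w_J)=x$.

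By Lemma 2, the risk is at least $(1-o(1))w_kv/N$ with probability $1-o(1)$. If $k\ge1$, then $s\ge x$, so $svw_k\to\infty$. By Chebyshev's inequality, there is then an integer $j_0=(1-o(1))svw_k$ such that the learner makes at least $j_0$ test errors with probability $1-o(1)$. If $k=0$, take $j_0=0$. These estimates are uniform over $m$ and the learner.

Fix $a\in(u,1)$ and put $p=av/N$. For $y\le p\le1/2$ we have $\mathrm{kl}(y,p)\le p\,g(y/p)+p^2$. Since $mp^2=O(1)$ and $g$ is decreasing, (12) gives

$$m\,\mathrm{kl}(j_0/m,p)\le sva\,g(w_k/a)+o(v)\le axv+o(v)=(a+o(1))L.$$

By (1), $\Pr(\mathrm{Bin}(m,p)\le j_0)\ge\delta^{a+o(1)}\ge\delta$ for small $\delta$. Thus the binomial tail bound is at least $p$ with probability $1-o(1)$, and $\mathrm{TS}\ge(1-o(1))av/N$. Take $a$ close to $1$. $\square$

**Fixed Confidence Levels.** A substantial advantage does not require $\delta$ to be small.

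**Proposition 1.** *For every fixed $\delta\le1/2$, the supremum of $\mathrm{TS}/\mathbb E[\overline p_\beta]$ over problems, sample sizes, learners and $\beta$ lies between $e/(e-1)$ and $\kappa$.*

*Proof.* The upper bound is Theorem 1(a). For the lower bound, put $x=1/e$, $v=L/x$, $u=1-x$, $w_j=ju/J$ and $t_j=1-x/(1-w_{j-1})$. With probability $uv/(JA)$, draw a task from Lemma 2 with $\theta=1$. Otherwise, put all the mass on one extra input that every hypothesis classifies correctly. Let $A\to\infty$.

The PAC-Bayes learner from the previous proof has $K=0$ on the extra task. Hence

$$\lambda N\,\mathbb E[\overline p_\beta]\le L+v\,\frac uJ\sum_j(t_j+\eta)+o(1).$$

As $J\to\infty$ and $\eta\to0$, the right side approaches $v\big(x+u-x\log(1/x)\big)=v(1-1/e)$.

For a test size $m=sN$, let $k=\#\{j:1-s\le t_j\}$. As in (12), $s(1-w_k)\le x$, so $L/m\ge v(1-w_k)/N$. The extra task therefore contributes at least $(v(1-w_k)-o(1))/N$ to the expected test set bound. By Lemma 2 and $\overline e(m,j,\delta)\ge j/m$, the other tasks contribute at least $(vw_k-o(1))/N$. Hence $N\,\mathrm{TS}\ge v-o(1)$. $\square$

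**Certificates Beyond PAC-Bayes.** One might suspect that Theorem 1 holds for every valid certificate. It does not.

**Proposition 2.** *Fix $\delta\le1/2$. For every large $N$ there are a learner with a risk bound that is valid for every $D$, and a distribution over binary classification tasks, such that the expected bound is $O(1/N)$. On the same tasks, $\mathrm{TS}$ and every $\mathbb E[\overline p_\Delta]$ are $\Omega(1/\log N)$.*

*Proof.* Let $t=\lceil2\log_2(N+1)\rceil$ and $d=N-t$, and consider the parity functions on $\mathbb F_2^d$. Say that $S$ *isolates* a parity $h$ if $h$ makes no errors on $S$ and every other parity makes at least two. In that case, output $h$ with the bound $1/(\delta(N+1))$. Otherwise, output any classifier with the bound $1$.

Validity follows from a leave-one-out count, in the manner of Haussler, Littlestone and Warmuth (1994). Among $N+1$ points, call a point *bad* if the others isolate a parity that errs on it. Suppose that two points $z$ and $z'$ are bad. The parity isolated without $z'$ makes exactly one error on the sample without $z$, which contradicts isolation. So at most one point is bad. By exchangeability,

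$$\mathbb E_{S\sim D^N}\big[R_D(h)\,\mathbf 1\{S\text{ isolates the output }h\}\big]\le\frac1{N+1}$$

for every $D$. Markov's inequality gives validity.

Now let the inputs be uniform, with labels given by a uniformly random parity. By a union bound, isolation fails with probability at most $2^d(N+1)2^{-N}\le1/(N+1)$. The expected bound is thus at most $(1+1/\delta)/(N+1)$.

A test set of size $m\le t$ gives a bound of at least $1-\delta^{1/t}$. If $m>t$, there are fewer than $d$ training inputs. A test input then lies outside their span with probability at least $1/2$, in which case its label is conditionally uniform. The expected bound is then at least $1/4$. So $\mathrm{TS}=\Omega(1/\log N)$, and Theorem 1(b) completes the proof. $\square$

## 5 Conclusions, Open Problems, and Limitations

PAC-Bayes can be tighter than the best test set bound, so the ordering that Foong et al. observed depends on the task distribution. However, its advantage is at most a small universal constant, and it vanishes once the bound is large compared with $\log(1/\delta)/M$. At high confidence, no improved monotone inequality in the empirical risk and the KL-divergence can raise the constant above the one that Catoni's bounds already attain. Much larger gains are possible, but they require other information about the sample.

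Two constants remain undetermined.

**Open Problem 1.** What is the largest advantage of Catoni's bounds at a fixed $\delta$, such as $0.1$? Proposition 1 places it between $1.58$ and $2.38$.

**Open Problem 2.** Can $3.04$ be replaced by $\kappa$ in Theorem 1(b) at every confidence level?

**Limitations.** We follow the protocol of Foong et al.: the data are i.i.d. within each task, the split is chosen before the data are seen, and bounds are compared in expectation. We compare certificates, and the PAC-Bayes posterior may have a smaller true risk than the tested hypothesis. Our results do not cover distribution-dependent or differentially private priors, bounds that use further statistics of the sample, or recursive constructions (Wu et al., 2024). The tasks that attain the limits are designed to be extremal, and the advantage on natural problems may be much smaller.

## References

Ambroladze, A., Parrado-Hernández, E., & Shawe-Taylor, J. (2007). Tighter PAC-Bayes bounds. *NIPS 19*.

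Bégin, L., Germain, P., Laviolette, F., & Roy, J.-F. (2016). PAC-Bayesian bounds based on the Rényi divergence. *AISTATS*.

Blum, A., Kalai, A., & Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*.

Catoni, O. (2007). *PAC-Bayesian supervised classification: The thermodynamics of statistical learning*. IMS.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D. P., Schapire, R. E., & Warmuth, M. K. (1997). How to use expert advice. *Journal of the ACM*, 44.

Dziugaite, G. K., Hsu, K., Gharbieh, W., Arpino, G., & Roy, D. M. (2021). On the role of data in PAC-Bayes bounds. *AISTATS*.

Foong, A. Y. K., Bruinsma, W. P., Burt, D. R., & Turner, R. E. (2021). How tight can PAC-Bayes be in the small data regime? *NeurIPS*. arXiv:2106.03542.

Germain, P., Lacasse, A., Laviolette, F., & Marchand, M. (2009). PAC-Bayesian learning of linear classifiers. *ICML*.

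Haussler, D., Kearns, M., & Schapire, R. E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14.

Haussler, D., Littlestone, N., & Warmuth, M. K. (1994). Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.

Hellström, F., & Guedj, B. (2024). Comparing comparators in generalization bounds. *AISTATS*. arXiv:2310.10534.

Kaas, R., & Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34.

Lamb, T. A., Torr, P. H. S., & Rudner, T. G. J. (2026). Tight PAC-Bayes generalisation guarantees for large language model judges. arXiv:2611.20818.

Langford, J. (2005). Tutorial on practical prediction theory for classification. *JMLR*, 6.

Littlestone, N., & Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108.

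Livni, R., & Moran, S. (2020). A limitation of the PAC-Bayes framework. *NeurIPS*.

Lugosi, G., & Neu, G. (2023). Online-to-PAC conversions: Generalization bounds via regret analysis. Preprint.

Pérez-Ortiz, M., Rivasplata, O., Parrado-Hernández, E., Guedj, B., & Shawe-Taylor, J. (2021). Progress in self-certified neural networks. Preprint.

Vovk, V. (1990). Aggregating strategies. *COLT*.

Wu, Y.-S., Zhang, Y., Chérief-Abdellatif, B.-E., & Seldin, Y. (2024). Recursive PAC-Bayes: A frequentist approach to sequential prior updates with no information loss. *NeurIPS*. arXiv:2405.14681.

Zhang, T. (2005). Data dependent concentration bounds for sequential prediction algorithms. *COLT*.

## Appendix A: Every Valid Bound Pays for a Learning Curve

**Lemma 3.** *Every $b\in\mathcal B$ satisfies $b\ge1-\delta^{1/M}$. For each $\eta\in(0,1/3)$ there is a constant $C_\eta$ with the following property. For every $\delta<1/2$, $b\in\mathcal B$, task distribution and PAC-Bayes learner, there are learners using the first $N-m$ points, for $m=1,\dots,M$, whose expected risks $r_m$ satisfy (10).*

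*Proof.* For $\underline p$, the first claim follows from the inequality $\underline p\ge1-e^{-q-\alpha}$ in the proof of Theorem 1(b). For a valid monotone $b$, consider a single hypothesis of risk $p<1-\delta^{1/M}$. It makes no errors with probability greater than $\delta$, so $b\ge b(0,0)\ge p$.

The second claim takes three steps.

**From $b$ to $\underline p$.** We show that $b\ge(1-2\eta)\underline p-C/M$, with $C$ depending only on $\eta$. We may assume that $b$ is valid and monotone. Fix $(q,K)$ and put $p=\underline p(q,K)$. Suppose that $b(q,K)<(1-2\eta)p$ and $Mp\ge1$. It suffices to bound $Mp$ in terms of $\eta$.

We use the independent hypotheses of Langford's (2005) lower bound for the Occam bound. Let $j=\lfloor Mq\rfloor$ and $q'=j/M$. For $p'\in(b(q,K),1)$, take a uniform prior on $\lfloor e^K\rfloor$ hypotheses whose losses are independent $\mathrm{Bernoulli}(p')$ variables. A point mass on any hypothesis with at most $j$ errors violates the bound. Writing $F=\Pr(\mathrm{Bin}(M,p')\le j)$, validity gives $1-(1-F)^{\lfloor e^K\rfloor}\le\delta$. Hence

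$$F<\tfrac12\qquad\text{and}\qquad F\le\frac{-\log(1-\delta)}{\lfloor e^K\rfloor}\le4\delta e^{-K}\le4e^{-M\,\mathrm{kl}(q,p)}.$$

Taking $p'=(1-2\eta)p$ in the first inequality and using (1) shows that $q'<(1-2\eta)p$. From now on let $p'=(1-\eta)p$. The second inequality and (1) give

$$M\big[\mathrm{kl}(q,p)-\mathrm{kl}(q',p')\big]\le\log\big(8(Mp+1)\big). \tag{13}$$

To bound the left side from below, we use $\mathrm{kl}(q,p)\ge C_\beta(q,p):=-\log(1-\lambda p)-\beta q$, with $\beta$ chosen as follows.

- If $j\ge1$, take $e^\beta=p'(1-q')/(q'(1-p'))$. Then $C_\beta(q',p')=\mathrm{kl}(q',p')$ and $\lambda\ge1-q'/p'$.
- If $j=0$, take $e^\beta=Mp/\eta$. Then $\mathrm{kl}(0,p')-C_\beta(0,p')\le p'e^{-\beta}/(1-p')\le1/M$.

In both cases $\lambda\ge\eta$ and $\beta\le\log(Mp/\eta)$. Since $\partial_pC_\beta\ge\lambda$ and $q-q'\le1/M$,

$$M\,\mathrm{kl}(q,p)\ge M\,\mathrm{kl}(q',p')-1+\eta^2Mp-\log(Mp/\eta).$$

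Together with (13), this bounds $Mp$ by a constant depending only on $\eta$.

**From $\underline p$ to finitely many Catoni bounds.** Write $\lambda'=1-e^{-\beta'}$. If $\beta'\le\beta$, then $c_{\beta'}\le(\lambda/\lambda')c_\beta$. If $\beta'\ge\beta$, then concavity of $1-e^{-y}$ gives

$$c_{\beta'}\le\frac{\beta'}{\lambda'}\,\frac{\lambda}{\beta}\,c_\beta\le\frac{\beta'}{\lambda'}\,c_\beta.$$

Let $\lambda_i=(1-\eta)^i$ and $\beta_i=-\log(1-\lambda_i)$ for $i=1,\dots,I$, where $I$ is large enough that $\beta_I/\lambda_I\le1/(1-\eta)$. Use the first inequality when $\lambda\ge\lambda_I$ and the second otherwise. By (2), we obtain $\underline p\ge(1-\eta)\min_i\overline p_{\beta_i}$.

**One learning curve for all of them.** Let $Q_{i,m}$ be the Gibbs posterior of Section 3 with parameter $\beta_i$, and put

$$\rho_m=\min_{i\le I}\ \mathbb E\big[\overline R_D(Q_{i,m})\,\big|\,z_1,\dots,z_{N-m}\big].$$

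The test set learner selects a minimising $i$ and draws from $Q_{i,m}$. Its expected risk is $r_m=\mathbb E\rho_m$.

Given the earlier points, the factor of $Z_{\beta_i}$ with index $m$ in (7) has conditional mean at most $1-\lambda_i\rho_m$. Consequently,

$$V_i=\frac{Z_{\beta_i}}{\prod_m(1-\lambda_i\rho_m)}\qquad\text{satisfies}\qquad\mathbb EV_i\le1.$$

By AM–GM, $(\delta Z_{\beta_i})^{1/M}V_i^{-1/M}\le\delta^{1/M}(1-\lambda_i\bar\rho)$. Since $\delta Z_{\beta_i}\le1$ and $1-V_i^{-1/M}\le V_i/M$, it follows that

$$(\delta Z_{\beta_i})^{1/M}\le\delta^{1/M}(1-\lambda_i\bar\rho)+V_i/M.$$

The argument leading to (9) now gives

$$\min_i\overline p_{\beta_i}\ge1-\delta^{1/M}(1-\bar\rho)-\frac1M\sum_{i=1}^I\frac{V_i}{\lambda_i}.$$

Take expectations and combine the three steps, using $(1-2\eta)(1-\eta)\ge1-3\eta$. $\square$

## Appendix B: Proof of the Upper Bounds in Theorem 3

Let $\mathcal F(y)=-\log(1-\lambda y)$, and put

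$$c=c(\lambda)=\frac{2\mathcal F(1/2)}{\lambda}=\sum_{k\ge0}\frac{(\lambda/2)^k}{k+1}.$$

This function of $\lambda$ is convex and increases from $1$ to $c_*=2\log2$, with $c'(1)=2-c_*$.

**A better predictor.** We use the prediction rule of Vovk (1990) and Cesa-Bianchi et al. (1997). At a given input, let $a$ be the $Q_m$-probability of the label $1$, and predict $1$ with probability $\mathcal F(a)/(\mathcal F(a)+\mathcal F(1-a))$. Using a single uniform threshold for all inputs makes this a random element of $\mathcal H$. Let $\ell'_m$ be its probability of error on $z_{N-m+1}$. Let $\rho_m$ be its Gibbs risk given $D$ and the first $N-m$ points.

By convexity, $\mathcal F(a)+\mathcal F(1-a)\ge\lambda c$, so $\mathcal F(\ell_m)\ge\lambda c\,\ell'_m$. Using (7) and $(1-e^{-\lambda y})/\lambda\ge1-e^{-y}$, we obtain

$$\overline p_\beta\ge1-\exp\Big(-c\,\bar\ell'-\frac{L}{\lambda M}\Big). \tag{14}$$

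**Choosing the split.** Take $u=1/(\kappa_2c)$. Since $\kappa_2>2$, we have $u\le1/2$ and $c\le(1-u)/u$. We claim that $cG(u)\le1/\lambda$.

Put $d=1/c-1/c_*$, so that $u-u_{c_*}=d/\kappa_2\le d/2$. Since $2g(1/2)=1-\log2$,

$$G(u)\le\frac1{c_*}+\frac d{1-\log2}.$$

Convexity gives $c_*-c\le(2-c_*)(1-\lambda)$, and therefore

$$\frac1{\lambda c}\ge\frac1c+\frac{1-\lambda}c\ge\frac1{c_*}+d+\frac{c_*d}{2-c_*}=\frac1{c_*}+\frac d{1-\log2}.$$

This proves the claim. Conditioning on $D$ and the training points in the argument for (6) gives $\mathrm{TS}\le\mathbb E\,\tau_m(\rho_m)$ for each $m$. Lemma 1 with $\theta=c$ now yields

$$\mathrm{TS}\le\kappa_2\,\mathbb E\Big[1-\exp\Big(-c\bar\rho-\frac L{\lambda M}\Big)\Big]. \tag{15}$$

**Comparing (14) and (15).** The quantity $\xi=\bar\ell'-\bar\rho$ is an average of martingale differences with conditional variances at most $\rho_m$. Hence $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\mathbb E\bar\rho/M$. Taylor's theorem gives

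$$e^{-c\bar\ell'}-e^{-c\bar\rho}\le-c\xi+c^2\bar\rho\,|\xi|+\tfrac12c^2\xi^2.$$

By Cauchy–Schwarz and $\bar\rho^2\le\bar\rho$, the expectation of the right side is at most $\frac32c^2\,\mathbb E\bar\rho/\sqrt M$.

By (14), $\mathbb E[\overline p_\beta]\ge(1-e^{-c})\,\mathbb E\bar\rho$. Also, $\frac32c^2/(1-e^{-c})<4$ for $1\le c\le c_*$. The expectation in (15) is therefore at most $(1+4/\sqrt M)\,\mathbb E[\overline p_\beta]$, which is the inequality in the theorem.

Finally, if $M<L$, then $\kappa_2\,\mathbb E[\overline p_\beta]\ge\kappa_2(1-1/e)>1$. So the ratio is always at most $\kappa_2(1+4/\sqrt L)$, which tends to $\kappa_2$ as $\delta\to0$. $\square$

## Appendix C: Proof of Lemma 2

In both constructions an input is a pair $(j,\xi)$, where $j$ identifies a block. The hidden parameters of different blocks are independent. Let $n_j$ be the number of training points in block $j$. Risks add across blocks and $J$ is fixed, so for (ii) it suffices to treat one block with $n\le t_jN$.

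**The case $\theta=1$.** The block $j$ is uniform, and $\xi\in\{0,1\}^{d_j}$ with $d_j=\lceil e^{A(t_j+\eta)}\rceil$. The task selects one hidden coordinate in each block uniformly at random. That coordinate is always $0$, and the others are independent $\mathrm{Bernoulli}(JA/N)$ variables. All labels are $0$.

A hypothesis selects one coordinate in each block and predicts its value. Its risk is $A/N$ times the number of blocks in which it misses the hidden coordinate. There are $\prod_jd_j$ hypotheses, which gives (i).

With probability $1-o(1)$, we have $n_j\le(t_j+\eta/2)N/J$. Given such an $n_j$, each non-hidden coordinate is zero throughout the training data, independently, with probability

$$(1-JA/N)^{n_j}\ge e^{-A(t_j+\eta/2)-O(1)}.$$

The number of these coordinates is binomial with mean at least $e^{A\eta/2-O(1)}$, so it tends to infinity in probability. Given the training data, the hidden coordinate is uniform among the coordinates that are zero throughout. Any learner therefore finds it with probability $o(1)$, which gives (ii).

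**The case $\theta=2\log2$.** Each block has probability $2A/N$, and the remaining mass lies on a single input with label $0$. In block $j$, the vector $\xi$ is uniform on $\mathbb F_2^{d_j}$ with $d_j=\lceil2A(t_j+\eta)\rceil$. Its label is given by a hidden parity, chosen uniformly. Let $\mathcal H_0$ be the set of possible labellings. Then $\log|\mathcal H_0|=\log2\sum_jd_j$, which gives (i).

With probability $1-o(1)$, we have $n_j\le2A(t_j+\eta/2)$. Given such training data, the hidden parity is uniform on a set of at least $2^{A\eta}$ parities. By Parseval's identity, the squared correlations of any $\pm1$-valued classifier with all parities sum to $1$. Its expected squared correlation with the hidden parity is therefore at most $2^{-A\eta}$. So, with probability $1-o(1)$, its error rate within the block is at least $1/2-o(1)$. The block then contributes at least $(1-o(1))A/N$ to the risk, which gives (ii). $\square$
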